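# Maximizing the Concordance Index in Polynomial Time under Covariate-Dependent Censoring

Claude

*Autonomous unpublished manuscript*

## Abstract

Risk scores for censored outcomes are usually judged by their concordance index. They are usually fitted by maximizing a partial likelihood, on the full data or on small strata, because concordance is discontinuous and hard to optimize in general. When the Cox model fails, this substitution can reverse the ranking of almost all patients. We show that it is not computationally necessary. Suppose that the survival curves are ordered by an unknown linear index and that censoring is independent of survival given the covariates. We give a polynomial-time algorithm that returns a linear score with concordance within $\varepsilon$ of that of the best score of any form. The covariate distribution and the censoring mechanism are arbitrary, hazards may cross, and no smoothness, margin or norm bound is needed. The sample size is polynomial in the dimension, in $1/\varepsilon$, and in the variation $L$ of the family of survival curves. This variation is at most the number of possible event times. We also prove that statistical query algorithms cannot avoid a dependence on $L$, although it disappears for uncensored data.

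## 1 Introduction

A common goal of survival analysis is to rank patients by risk. The standard measure of success is the concordance index (Harrell et al., 1982): among pairs of patients whose order of failure is known, it is the proportion that the score orders correctly. The standard way to obtain the score is Cox regression (Cox, 1972).

Tarkhan and Simon (2020) connected the two. They replaced the partial likelihood by its expectation over random strata of $s$ patients, which can be optimized by stochastic gradient descent. For $s=2$ their objective is a smoothed concordance. They suggested that its maximizer therefore remains meaningful when proportional hazards fails, and in their examples $s=2$ gave the highest concordance. This raises the question of whether the best concordance can actually be reached, at a feasible computational cost, without the Cox model.

There are two difficulties. First, convex smoothing changes the target. We show that for every $s$ the resulting score can have a concordance index near zero while another linear score has an index near one.

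Second, censoring may depend on the covariates in a way that is too complicated to estimate. Inverse probability weighting is then unavailable. The chance of being observed alive at a given time need not be monotone in the true index, and the hazard need not be either. The information that stays reliable is the sign of the expected comparison between two patients.

In this paper we show that such comparisons suffice. Our algorithm uses them to search for strata of patients who have nearly the same survival curve, and then converts these strata into a linear score.

Section 2 reviews earlier work. Section 3 states the model, the failure of partial likelihood, and the main theorem. Section 4 gives the lower bound, and Section 5 concludes. The proofs and the detailed algorithm are in the appendices.

## 2 Related work

Han (1987) introduced the maximum rank correlation estimator, and Sherman (1993) derived its limit distribution. Khan and Tamer (2007) extended it to covariate-dependent censoring. Their partial rank estimator maximizes concordance, and the fact that the true index is a population maximizer is due to them. Computational approaches include nonconvex smoothing (Song et al., 2007; Chen et al., 2026), bounds on the objective (Raykar et al., 2008), and mixed-integer programming (Shin and Todorov, 2021). To our knowledge, none has a polynomial-time guarantee of near-optimal concordance in this generality. Zeng et al. (2024) developed the theory of the stratified partial likelihood under proportional hazards.

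For uncensored outcomes, monotone single-index models can be learned efficiently under Lipschitz and norm bounds (Kalai, 2004; Kalai and Sastry, 2009; Kakade et al., 2011), or with Gaussian covariates (Wang et al., 2025). These methods use a response whose conditional mean is monotone in the index, or nearly so. Censored data need not supply one. Alternatively, pairs of patients can be viewed as noisy examples of a halfspace. Reaching the optimal error under general noise of this kind is hard for statistical query algorithms (Chen et al., 2020), so more structure must be used.

We borrow several tools from halfspace learning. They are the Forster transform (Forster, 2002; Diakonikolas et al., 2021), the offsetting of noisy labels by a constant (Bylander, 1994; Diakonikolas et al., 2019), and cutting-plane methods for noisy labels and for converting a complicated predictor into a linear one (Cohen, 1997; Chen et al., 2020). The main new step is the construction of cutting planes from censored comparisons in Appendix C.

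Our contributions are:

- a polynomial-time algorithm for near-optimal concordance with ordered survival curves, arbitrary covariates, and arbitrary conditionally independent censoring (Theorem 1);
- a statistical query lower bound showing that its one regularity parameter cannot be removed (Theorem 2), although it can be removed without censoring (Corollary 1);
- an example showing that no strata size gives the partial likelihood such a guarantee (Proposition 1).

## 3 Methodology

### 3.1 The ordered survival model

We observe $n$ independent copies of $(X,Y,\delta)$. Here $X$ has $p$ coordinates, $T$ is the event time, $C$ is the censoring time, $Y=T\wedge C$, and $\delta=1(T\le C)$. For two patients let

$$
z_{12}=1(T_1<T_2,\ T_1\le C_1\wedge C_2)-1(T_2<T_1,\ T_2\le C_1\wedge C_2). \tag{1}
$$

This is observable. The first indicator equals one exactly when $\delta_1=1$ and either $Y_1<Y_2$, or $Y_1=Y_2$ and $\delta_2=0$. For a risk score $f$ define

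$$
\tau(f)=E\big[z_{12}\,\mathrm{sgn}\{f(X_1)-f(X_2)\}\big].
$$

The concordance index of $f$ is $\tfrac12+\tau(f)/\{2P(z_{12}\ne0)\}$, so maximizing it is the same as maximizing $\tau$. We write $\tau(w)$ when $f(x)=w^\top x$.

**Condition 1 (ordered curves).** $P(T\le t\mid X=x)=F_{\beta^{*\top}x}(t)$ for some $\beta^*\in\mathbb R^p$ and distribution functions satisfying $F_v\le F_{v'}$ whenever $v\le v'$.

**Condition 2 (censoring).** $T$ and $C$ are independent given $X$.

**Condition 3 (variation).** For all possible index values $v_0<\dots<v_k$,

$$
\sum_{j=1}^k\|F_{v_j}-F_{v_{j-1}}\|_\infty^2\le L .
$$

The vector $\beta^*$, the curves, the law of $X$ and the law of $C$ given $X$ are all unknown. Under Conditions 1 and 2, $\beta^*$ maximizes $\tau$ among all measurable scores (Appendix A).

Condition 3 allows jumps in both $v$ and $t$. A telescoping sum verifies it in two common settings:

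- If $T$ takes at most $K$ values, for example days of follow-up, it holds with $L=K$.
- Suppose $H(T)=-\phi(\beta^{*\top}X)+e$, where $H$ is increasing, $\phi$ is nondecreasing with values in an interval of length $B$, and $e$ is independent of $X$ with density at most one. Then it holds with $L=B$.

### 3.2 Estimation by maximizing a partial likelihood

Let $\beta^{(s)}$ maximize the expected log-partial likelihood of $s$ independent patients, as in Tarkhan and Simon (2020).

**Proposition 1.** *For every $s\ge2$ and $\varepsilon>0$ there is an uncensored model with $p=2$, satisfying Conditions 1–3 for some $L$, in which $\beta^*$ has concordance index above $1-\varepsilon$ and $\beta^{(s)}$ has concordance index below $\varepsilon$.*

The proof is in Appendix A. As in Long and Servedio (2010), a few points of high leverage determine the minimizer of the convex loss.

### 3.3 Estimation by maximizing concordance

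**Theorem 1.** *There are a polynomial $n_0$ and an algorithm with the following property. Suppose that Conditions 1–3 hold and that $X$ takes values in $\mathbb Q^p$. Given $L$, $\varepsilon\in(0,1)$ and $n\ge n_0(p,L,1/\varepsilon)$ observations, the algorithm runs in time polynomial in the length of its input. With probability at least $1-\varepsilon$, it returns $\hat w$ such that*

$$
\tau(\hat w)\ \ge\ \sup_f\tau(f)-\varepsilon,
$$

*where the supremum is over all measurable scores.*

The covariates are rational so that running time has its usual meaning. The sample size does not depend on their magnitude or precision.

#### 3.3.1 The algorithm

For each observed time $t$, we cover most patients at risk at $t$ by strata within which the survival curves nearly agree up to $t$. Comparisons between two such strata reveal their order, whatever the censoring. We then find a linear score that respects these orders.

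The hard step is to find one such stratum containing a polynomial fraction of the sample. We search for $\beta^*$ by the ellipsoid method. Given a candidate $w$, we sort the patients by $w^\top x$ and cut them into many thin blocks. For each block, either we find a homogeneous stratum inside it, or we find a vector $b$ such that $b^\top\beta^*$ bounds the spread of the true index over a sizeable part of it. Since the block is thin, $b^\top w$ is small.

By Condition 3, most blocks must cover nearly the same range of survival curves as some earlier block. For such a block, we compare its patients with one another and measure their covariates from a point in the preceding block. The comparisons sum to zero by antisymmetry, whatever the censoring. This produces a linear inequality that $\beta^*$ satisfies and $w$ violates. We cannot tell which blocks repeat an earlier range, but almost all do, and that is enough to shrink the ellipsoid. It cannot shrink indefinitely, so a homogeneous stratum is eventually found.

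#### 3.3.2 Uncensored data

**Corollary 1.** *If there is no censoring, Theorem 1 holds without Condition 3, with sample size polynomial in $p$ and $1/\varepsilon$.*

The reason is that uncensored times can be rounded to a coarse grid. Rounding censored times loses the order of events and censorings within a grid cell, and so need not preserve Condition 2.

## 4 The computational cost of censoring

A *statistical query algorithm* (Kearns, 1998) chooses functions $\varphi(X,Y,\delta)$ with values in $[-1,1]$ and receives their expectations up to an adversarial error, called the tolerance. This is a standard model for methods based on averages, including gradient methods.

**Theorem 2.** *Let $r\ge3$, $p>32r^2$ and $q\ge1$ be integers with $32q^3\le\{(p-1)/(8r)\}^r$. Consider any statistical query algorithm that makes at most $q$ queries of tolerance $1/q$. There are a model satisfying Conditions 1–3 with $L=25q^3$, and valid answers to the queries, for which its output $f$, linear or not, satisfies*

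$$
\tau(f)\le\tau(\beta^*)-16^{-r}/300
$$

*with probability at least $1/2$.*

Thus, for small $\varepsilon$ and large $p$, the statistical query complexity is at least of order $\min\{L^{1/3},p^{c\log(1/\varepsilon)}\}$ for a constant $c>0$. In particular, no bound polynomial in $p$ and $1/\varepsilon$ holds for all $L$. The obstruction is computational, since exhaustive maximization of empirical concordance needs only $O(p/\varepsilon^2)$ observations (Clémençon et al., 2008).

## 5 Conclusion

When survival curves are ordered by a linear index, concordance can be maximized in polynomial time without a model for the hazard or for censoring. Censoring still has a cost, which appears as the dependence on $L$.

The degree of our polynomial is very large, and we have not tried to reduce it. Theorem 1 establishes tractability and does not give a practical replacement for stochastic gradient descent. Theorem 2 concerns statistical query algorithms only, and its covariates have long binary expansions. We do not know whether Condition 3 can be dropped if the sample size may grow polynomially with the number of digits in the covariates.

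## Appendix A. Comparisons between two patients

For independent $T\sim F$ and $T'\sim G$, define

$$
\psi_c(F,G)=P(T<T',\,T\le c)-P(T'<T,\,T'\le c),\qquad \rho_c(F,G)=\sup_{s\le c}|F(s)-G(s)|.
$$

**Claim 1.** *We have $|\psi_c(F,G)-\psi_c(\tilde F,G)|\le2\rho_c(F,\tilde F)$. If $F\ge G$, then $\rho_c(F,G)^2\le\psi_c(F,G)\le2\rho_c(F,G)$.*

*Proof.* Given $T'=y$, the expected comparison is $F(y-)+F(y)-1$ if $y\le c$, and $F(c)$ otherwise. This gives the first statement. The upper bound follows because $\psi_c(G,G)=0$.

For the lower bound, let $q\le q'$ be the quantile functions of $F$ and $G$, with values above $c$ replaced by a common value larger than $c$. For independent uniform $U,U'$,

$$
2\psi_c(F,G)=E\big[\mathrm{sgn}\{q'(U')-q(U)\}+\mathrm{sgn}\{q'(U)-q(U')\}\big].
$$

The integrand is nonnegative because $q\le q'$. For any $s\le c$ it equals $2$ when $U,U'\in(G(s),F(s)]$. $\square$

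Write $F_i=F_{\beta^{*\top}X_i}$. By Condition 2, the mean of $z_{12}$ given the covariates and censoring times is $\psi_{C_1\wedge C_2}(F_1,F_2)$. By Claim 1 it is zero or has the sign of $\beta^{*\top}(X_1-X_2)$. Hence $\beta^*$ maximizes $\tau$, and

$$
\tau(\beta^*)-\tau(w)\le8E\big[\rho_{C_1\wedge C_2}(F_1,F_2)\,1(\beta^{*\top}X_1>\beta^{*\top}X_2,\ w^\top X_1\le w^\top X_2)\big]. \tag{A.1}
$$

**Definition 1 (classes).** Let $\Phi(v)\in[0,L]$ be the supremum of the sums in Condition 3 over sequences ending at $v$. For $v<v'$ we have $\Phi(v')-\Phi(v)\ge\|F_{v'}-F_v\|_\infty^2$. The *$\eta$-class* of $v$ is $\lfloor\Phi(v)/\eta^2\rfloor$. It is nondecreasing in $v$ and takes at most $\lfloor L/\eta^2\rfloor+1$ values. Curves in one class differ by at most $\eta$.

**Proof of Proposition 1.** Take a large integer $K$ and $0<\theta<1/K$. With probability $1/K$ each, let $X=(1,0)$ or $X=(0,1)$, and let $T$ be exponential with rate $K^{K+1}$. Otherwise draw $j$ uniformly from $\{1,\dots,K\}$, set $X=\theta j(-2,1)$, and use rate $K^j$. The conditions hold with $\beta^*=(1,3)$ and $L=K+1$. With probability $1-O(1/K)$, two patients have different values of $j$ and the one with the larger value fails first.

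Let $\theta\to0$ with the rates fixed. The expected negative log-partial likelihood converges locally uniformly to its value at $\theta=0$. That limit is symmetric in the two coefficients. It is strictly convex and coercive, because every failure order has positive probability. Its minimizer is therefore $(a,a)$ for some $a$.

The two special points have a larger hazard than all the others. The expected log-rank score in direction $(1,1)$ is thus positive at zero, so $a>0$. By convexity, $\beta^{(s)}\to(a,a)$. For small $\theta$, the score given by $\beta^{(s)}$ decreases in $j$, whereas that given by $\beta^*$ increases. Their concordance indices are $O(1/K)$ and $1-O(1/K)$. $\square$

## Appendix B. Preliminaries for Theorem 1

We may assume that $p\ge2$ and that $L$ and $1/\varepsilon$ are positive integers. Define, in order,

$$
\begin{gathered}
d=p+1,\quad D=2d^2,\quad \nu=\frac1{4d^3},\quad \varepsilon_0=\frac{\varepsilon}{64},\quad N_1=\lfloor L/\varepsilon_0^2\rfloor+1,\quad \alpha=\frac{\nu\varepsilon_0^3}{8N_1^2},\\
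\mu=\frac{\alpha}{32D^3},\quad \gamma=\frac{\mu^2\varepsilon_0^2}{8},\quad \vartheta=\frac{\alpha\gamma\mu}{8},\quad \sigma_0=\mu^2\vartheta^2,\quad c_0=\frac{\mu}{32D^3},\\
\kappa=\frac{c_0\sigma_0}{2},\quad \sigma_1=\frac{\kappa^2}{64},\quad \lambda=c_0\sigma_1,\quad \eta=\frac{\lambda\mu}{8D},\quad \Gamma=\frac{8D}{\lambda},\quad N_0=\lfloor L/\eta^2\rfloor+1,\\
M=1+\lceil N_0^2/\nu\rceil,\quad Q=1+\lceil4\Gamma M/\lambda\rceil,\quad N=(MQ)^2,\quad m=\lfloor\alpha n/(2N)\rfloor .
\end{gathered}
$$

Apart from $m$, these quantities and their reciprocals are bounded by polynomials in $p,L,1/\varepsilon$. We take $n$ large enough that $m\ge\alpha n/(4N)$. Note that $\eta\le\min(\lambda/5,\kappa/4,\vartheta)$.

**Definition 2 (comparisons up to time $t$).** Fix $t$. Patient $i$ is *at risk* if $Y_i\ge t$, which implies $C_i\ge t$. We write $S^+$ for the members of $S$ who are at risk. In Appendices B–D, $z_{ij}$ denotes (1) with $C_i\wedge C_j$ replaced by $c_{ij}=t\wedge C_i\wedge C_j$. This is still observable. Put

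$$
a_{ij}=\psi_{c_{ij}}(F_i,F_j),\qquad \rho_{ij}=\rho_{c_{ij}}(F_i,F_j),
$$

so that $\rho_{ij}^2\le|a_{ij}|\le2\rho_{ij}$. For functions $f,f'$ on the patients, let

$$
Z(f,f')=\frac1{m^2}\sum_{i,j}f_if'_jz_{ij},\quad \bar Z(f,f')=\frac1{m^2}\sum_{i,j}f_if'_ja_{ij},\quad \mathrm{het}(f)=\frac1{m^2}\sum_{i,j}f_if_j\rho_{ij}^2 .
$$

We identify sets with their indicators. The unobserved quantity $\mathrm{het}(S)$ measures the heterogeneity of the survival curves in $S$.

**Definition 3 (compatible directions).** Let $\mathcal K$ be the set of $u$ such that $u^\top x_i>u^\top x_j$ for all sampled pairs with $\beta^{*\top}x_i>\beta^{*\top}x_j$. This is an open convex cone containing $\beta^*$. For $u\in\mathcal K$ write $v_i=u^\top x_i$. If $v_i\ge v_j$, then $F_i\ge F_j$ and $a_{ij}\ge0$. The $\eta$-class $\chi_i$ of patient $i$ is nondecreasing in $v_i$, and $\chi_i=\chi_j$ implies $|a_{ij}|\le2\eta$.

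### B.1 Balancing weights

We use the algorithmic Forster theorem of Diakonikolas et al. (2021, Theorem 1.4). Given a finite set of nonzero integer points in $\mathbb R^d$, one can find in polynomial time a nonzero subspace $V$ containing at least a fraction $\dim(V)/d$ of them, and an invertible map $A:V\to V$, with the following property. The unit vectors $Ax/\|Ax\|_2$, over the points in $V$, have second-moment matrix at least $I_V/(2\dim V)$.

**Claim 2.** *If $S^+$ is nonempty, one can compute in polynomial time weights $\omega_i\in[0,1]$, supported on $S$ and with maximum one, such that every affine function $\ell$ satisfies*

$$
\sum_{i\in S^+}\omega_i|\ell(x_i)|\ \ge\ \frac{|S^+|}{D}\max_{i\in S}\omega_i|\ell(x_i)|. \tag{B.1}
$$

*Proof.* Apply the theorem to $\tilde x_i=(x_i,1)$, $i\in S^+$, after positive rescalings that make these points integral and distinct. For $i\in S$, put $\omega_i=1/\|A\tilde x_i\|_\infty$ if $\tilde x_i\in V$, and $\omega_i=0$ otherwise.

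On $V$ write $\ell(x)=y^\top A\tilde x$ with $y\in V$. The maximum in (B.1) is at most $\sqrt d\,\|y\|_2$. Since $\|y\|_2|y^\top e|\ge(y^\top e)^2$ for unit vectors $e$, the sum is at least $|S^+|\|y\|_2/(2d)$. Finally, rescale the weights to have maximum one. $\square$

The *core* of $S$ is $S^\circ=\{i:\omega_i\ge1/(2D)\}$. Taking $\ell=1$ in (B.1) shows that it contains at least $|S^+|/(2D)$ patients at risk. The same count holds for $\{i:\omega_i\ell(x_i)\ge1/(2D)\}$ whenever $\ell$ is positive on $S$ and $\max_i\omega_i\ell(x_i)=1$.

### B.2 Cutting planes that are mostly correct

Call $h$ *correct for $u$* if $h^\top u\ge0$.

**Claim 3.** *Suppose that a polynomial-time routine, given $w$, either stops or returns a nonempty list of nonzero rational vectors $h$ with $h^\top w\le0$. Suppose that, for each $u\in\mathcal K$, at most a fraction $\nu$ of the list is incorrect for $u$. Then one can find in polynomial time a $w$ at which the routine stops.*

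*Proof.* We use the shallow-cut ellipsoid method (Grötschel et al., 1988, Section 3.3). It maintains an ellipsoid $\mathcal E=\{u:(u-w)^\top P^{-1}(u-w)\le1\}$ containing a fixed closed convex subset of the unit ball. Write $\|h\|_P^2=h^\top Ph$. Suppose that each step supplies $\bar h\ne0$ with $\bar h^\top(u-w)\ge-\|\bar h\|_P/(p+1)$ on that subset. Then the method reduces the volume below $2^{-b}$ in oracle time polynomial in $p$ and $b$.

The inequalities defining $\mathcal K$ remain feasible with gaps of at least one. They therefore have a solution of polynomial bit length. Hence $\mathcal K$ contains a closed ball of radius $2^{-\mathrm{poly}}$ inside the unit ball, and we take this as the convex subset. It remains to turn a list into a cut.

Rescale the listed vectors so that $1/2\le\|h\|_P\le1$, and take a rational $P$-orthogonal basis. Group the vectors by the basis direction on which their projection is longest and by the sign of that projection. The largest group holds a fraction at least $1/(2p)$ of the list. Its average $\bar h$ has $\|\bar h\|_P\ge1/(2\sqrt p)$.

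For $u\in\mathcal K\cap\mathcal E$, correct vectors have $h^\top(u-w)\ge0$, and all vectors have $h^\top(u-w)\ge-1$. Thus

$$
\bar h^\top(u-w)\ge-2p\nu\ge-\|\bar h\|_P/(p+1).
$$

The volume bound forces the routine to stop. $\square$

### B.3 Sampling error

Call a set of patients *simple* if it can be built in at most $J$ steps. Each step introduces a halfspace set $\{i:u^\top x_i+u_0i>\theta\}$, or forms a union, intersection or complement of earlier sets. Here $J$ is a sufficiently large constant multiple of $dN/(\alpha\mu)$. A function $f$ with values in $[-1,1]$ is simple if $\{f>\theta\}$ and $\{f<-\theta\}$ are simple for all $\theta\in(0,1)$.

**Claim 4.** *If $n$ exceeds a polynomial in $p,L,1/\varepsilon$, then with probability at least $1-\varepsilon/2$,*

$$
|Z(f,f')-\bar Z(f,f')|\le\eta\quad\text{for all }t\text{ and all simple }f,f'. \tag{B.2}
$$

*Proof.* Condition on all covariates and censoring times. By Sauer's lemma, the number of simple sets is at most $\{(n+1)^{p+2}+3J^2\}^J$. For two of them, put

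$$
\Xi(t)=\sum_{i\in S,\,j\in S'}1(T_i<T_j,\ T_i\le t\wedge C_i\wedge C_j).
$$

Changing one $T_i$ changes $\Xi(t)$ by at most $2n$. McDiarmid's inequality gives $P(|\Xi(t)-E\Xi(t)|>xn^2)\le2e^{-nx^2/2}$, and likewise for left limits. The process is nondecreasing with values in $[0,n^2]$. Control at $O(1/x)$ quantile points of its mean therefore bounds its uniform deviation by $2xn^2$.

Take $x=\eta m^2/(16n^2)\ge\eta\alpha^2/(256N^2)$ and a union bound. A sum of the $z_{ij}$ over $S\times S'$ is a difference of two such processes, so $|Z(S,S')-\bar Z(S,S')|\le\eta/4$ throughout. Now use $f=\int_0^1\{1(f>\theta)-1(f<-\theta)\}\,d\theta$. $\square$

All functions to which we apply (B.2) are simple. They are indicators, or have the form $\omega_i\ell(x_i)$ with $\ell$ affine. By the formula for $\omega$, a level set of the latter is the intersection of $S$ with $O(d)$ halfspaces. Each set used by the algorithm is obtained from the remaining patients by taking a block and at most three nested level sets. For each $t$, at most $n/(\mu m)\le4N/(\alpha\mu)$ such sets are ever removed.

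We assume (B.2) from now on. On its complement, a clock enforces the bound on running time.

## Appendix C. Finding a homogeneous stratum

In Claims 5–7, $S$ is a set used by the algorithm, with $|S|\le m$ and $|S^+|\ge\mu m$, and $\omega$ denotes its weights. Define

$$
g_S=\frac1{m^2}\sum_{i,l}\omega_i\omega_lz_{il}(x_i-x_l),\qquad W_S(u)=\min_\theta\max_{i\in S}\omega_i|u^\top x_i-\theta|.
$$

For the minimizing $\theta$ and $f_i=\omega_i(u^\top x_i-\theta)$, antisymmetry gives $g_S^\top u=2Z(f,\omega)$. Hence, for every $u\in\mathbb R^p$,

$$
|g_S^\top u-2\bar Z(f,\omega)|\le2\eta W_S(u). \tag{C.1}
$$

### C.1 Heterogeneity bounds the spread of the index

**Claim 5.** *For every $u\in\mathcal K$, $\ g_S^\top u\ge\{c_0\,\mathrm{het}(S^\circ)-2\eta\}W_S(u)$.*

*Proof.* Put $E_{il}=a_{il}(v_i-v_l)\ge0$. Fix $j,l$ with $v_j\le v_l$, and let $c=c_{jl}$. Let $\theta_{jl}=\theta_{lj}$ be the smallest sampled value $v_k\ge v_j$ such that $\rho_c(F_k,F_j)\ge\rho_{jl}/2$. Then $v_j\le\theta_{jl}\le v_l$.

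Let $i$ be at risk, so that $c_{ij},c_{il}\ge c$. If $v_i\ge\theta_{jl}$, the ordering of the curves gives $\rho_{ij}\ge\rho_{jl}/2$. If $v_i<\theta_{jl}$, then $\rho_{il}\ge\rho_{jl}/2$. This follows from the ordering when $v_i<v_j$ and from the triangle inequality otherwise. In both cases,

$$
E_{ij}+E_{il}\ge\tfrac14\rho_{jl}^2\,|v_i-\theta_{jl}|.
$$

Multiply by $\omega_i\omega_j\omega_l$ and sum over $i\in S^+$ and $j,l\in S$. Using $\sum_j\omega_j\le m$ and (B.1), we get

$$
2m\sum_{i,l}\omega_i\omega_lE_{il}\ \ge\ \frac{m^2\,\mathrm{het}(\omega)}4\cdot\frac{\mu m}{D}\,W_S(u).
$$

The left side equals $4m^3\bar Z(f,\omega)$, and $\mathrm{het}(\omega)\ge\mathrm{het}(S^\circ)/(4D^2)$. Now apply (C.1). $\square$

To *test* $S$, solve the linear program $\max\{g_S^\top u:W_S(u)\le1\}$. Its value is at most $2$. The test *accepts* if the value is at most $\kappa$, and *rejects* otherwise.

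**Claim 6.** *If the test accepts, then $\mathrm{het}(S^\circ)\le\sigma_0$. If it rejects, then $\mathrm{het}(S)\ge\sigma_1$.*

*Proof.* If $\mathrm{het}(S^\circ)>\sigma_0$, then $W_S(\beta^*)>0$. By Claim 5 the value exceeds $2\kappa-2\eta\ge\kappa$, so the test rejects.

If the value exceeds $\kappa$, then (C.1) gives

$$
4m^{-2}\sum_{i,l\in S}\rho_{il}\ge\kappa-2\eta\ge\kappa/2 .
$$

The Cauchy–Schwarz inequality yields $\mathrm{het}(S)\ge\kappa^2/64$. $\square$

### C.2 An inequality satisfied by the true direction

Let $\pi$ be a simple function with values in $[0,1]$, supported on at most $m$ patients. It serves as a reference group. For vectors $c,r\in\mathbb R^p$ and a sign $\varsigma$, define

$$
y_i=\frac1m\sum_l\pi_lz_{il},\qquad
h(S,c,r,\pi)=\frac1m\sum_{i\in S}\omega_i\big\{(y_i-\varsigma\lambda)(x_i-c)+2r\big\}. \tag{C.2}
$$

**Claim 7.** *Let $u\in\mathcal K$ and $\ell_i=u^\top(x_i-c)$. Suppose that $\mathrm{het}(\pi)\ge\sigma_1/(4D^2)$, that $u^\top r\ge0$, and that*

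$$
\mathrm{sgn}(\ell_i)\,a_{il}\ge-2\eta\quad\text{whenever } i\in S,\ |\ell_i|>u^\top r,\ \pi_l>0. \tag{C.3}
$$

*Then $h(S,c,r,\pi)$ is correct for $u$.*

*Proof.* If $i$ is at risk, then $\rho_{jl}\le\rho_{ij}+\rho_{il}$, and so $\rho_{jl}^2\le2|a_{ij}|+2|a_{il}|$. Averaging with weights $\pi_j\pi_l$ gives

$$
\frac1m\sum_l\pi_l|a_{il}|\ge\frac{\mathrm{het}(\pi)}4\ge\frac{\sigma_1}{16D^2}.
$$

Let $\bar y_i=m^{-1}\sum_l\pi_la_{il}$. For every $i\in S$,

$$
\bar y_i\ell_i+2u^\top r\ \ge\ \Big\{\frac{\sigma_1}{16D^2}1(i\in S^+)-4\eta\Big\}|\ell_i| .
$$

Indeed, if $|\ell_i|\le u^\top r$, the left side is at least $|\ell_i|$. Otherwise (C.3) gives $\mathrm{sgn}(\ell_i)a_{il}\ge|a_{il}|-4\eta$, and the preceding bound applies.

Put $U=\max_i\omega_i|\ell_i|$. By (B.2), replacing $y_i$ with $\bar y_i$ changes $h^\top u$ by at most $\eta U$. The term involving $\lambda$ contributes at least $-\lambda U$. By (B.1),

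$$
h^\top u\ge\Big(\frac{\sigma_1\mu}{16D^3}-4\eta-\eta-\lambda\Big)U=(\lambda-5\eta)U\ge0.\qquad\square
$$

### C.3 The search routine

Let $R$ be the set of remaining patients, with $|R^+|\ge\alpha n$, and let $w$ be given. Sort $R$ by $w^\top x_i$, breaking ties by $i$. Cut it into consecutive blocks of $m$ patients, the last possibly shorter. The *width* of a block is the range of $w^\top x$ on it.

Blocks with fewer than $\alpha m/4$ patients at risk contain at most $\alpha n/2$ such patients in total. Hence at least $N$ other blocks remain. By the Erdős–Szekeres theorem, $MQ$ of these have monotone widths. Read them in the direction of nondecreasing width and keep every $Q$th.

This gives blocks $A_1,\dots,A_M$, with widths $\Delta_1\le\dots\le\Delta_M$, and a sign $\varsigma$ such that

$$
\varsigma w^\top(x_i-x_l)\ge(Q-1)\Delta_j\qquad(l\in A_j,\ i\in A_k,\ j<k). \tag{C.4}
$$

We use this sign in (C.2).

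**Algorithm 1.** Whenever a test accepts, stop and output the core of the tested set.

1. Put $B_k=A_k^\circ$ and test each $B_k$.
2. Put $b_k=\Gamma g_{A_k}$. If some $b_k^\top w\le0$, return that vector alone.
3. Let $c_j$ be the covariate vector of any member of $B_j$, and put $r_j=b_1+\dots+b_j$. For $j<k$, compute $h_{jk}=h(B_k,c_j,r_j,1_{B_j})$. If some $h_{jk}^\top w<0$, return that vector alone.
4. For $j<k$, let $\pi^{jk}_i$ be proportional to $\omega_i\,\varsigma w^\top(x_i-c_j)$, with maximum one, where $\omega$ denotes the weights of $B_k$. For $k\ge2$, put $\pi^k=\pi^{k-1,k}$ and test $\{i:\pi_i^k\ge1/(2D)\}$.
5. Return the list $h_k=h(B_k,c_{k-1},r_{k-1},\pi^k)$, $k=2,\dots,M$.

**Claim 8.** *One can find in polynomial time a set $G\subseteq R$ with $|G|\le m$, $|G^+|\ge\mu m$ and $\mathrm{het}(G)\le\sigma_0$.*

*Proof.* Each passage to a core, or to a set in Step 4, retains at least a fraction $1/(2D)$ of the patients at risk. There are at most three passages, so every set has at least $(\alpha m/4)/(2D)^3=\mu m$ patients at risk. By Claim 6, any output at a stop has the required properties. It remains to verify the hypotheses of Claim 3. Fix $u\in\mathcal K$.

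*Step 2.* All tests in Step 1 have rejected, so $\mathrm{het}(B_k)\ge\sigma_1$. Claim 5 gives $g_{A_k}^\top u\ge(\lambda/2)W_{A_k}(u)$. Let $I_k$ be the smallest interval containing $\{v_i:i\in B_k\}$. The weights of $A_k$ are at least $1/(2D)$ on $B_k$, so

$$
0<|I_k|\le4D\,W_{A_k}(u)\le b_k^\top u. \tag{C.5}
$$

A vector returned in Step 2 is therefore nonzero and correct.

*The values at $w$.* If the routine passes Step 2, then $0<b_k^\top w\le\Gamma\Delta_k$ for all $k$. Fix $j<k$, and for $i\in B_k$ put $e_i=\varsigma w^\top(x_i-c_j)$. By (C.4), $e_i>0$ and

$$
2r_j^\top w\le2\Gamma M\Delta_j\le\lambda e_i/2 .
$$

In particular, $\pi^{jk}$ is well defined, and (B.1) gives $m^{-1}\sum_i\pi_i^{jk}\ge\mu/D$. Since $\lambda\mu/(2D)=4\eta$, every reference group $\pi$ satisfies

$$
h(B_k,c_j,r_j,\pi)^\top w\le\big(\max_i\omega_ie_i\big)\big\{\varsigma Z(\pi^{jk},\pi)-4\eta\big\}. \tag{C.6}
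$$

*Step 3.* By (C.5), $I_j$ lies within distance $u^\top r_j$ of $u^\top c_j$. Thus (C.3) holds for the reference group $B_j$, and every $h_{jk}$ is correct by Claim 7.

Suppose the routine passes Step 3. Then (C.6) and (B.2) give $\varsigma\bar Z(\pi^{jk},B_j)\ge3\eta$. Some pair therefore has $\varsigma a_{il}\ge3\eta$, which is impossible within one class. Consequently,

$$
\text{for all }j<k\text{ there are }i\in B_k\text{ and }l\in B_j\text{ with }\varsigma\chi_i>\varsigma\chi_l. \tag{C.7}
$$

*Step 5.* By antisymmetry, $Z(\pi^k,\pi^k)=0$. Hence (C.6) gives $h_k^\top w<0$. The tests in Step 4 have rejected, so $\mathrm{het}(\pi^k)\ge\sigma_1/(4D^2)$.

Let $\underline\chi_k$ and $\overline\chi_k$ be the lowest and highest classes in $B_k$, and call this pair the *type* of $k$. We show that $h_k$ is correct whenever some $k'<k$ has the same type as $k$.

Put $j=k-1$. If $k'<j$, apply (C.7) to $(k',j)$ and to $(j,k)$. For either value of $\varsigma$, equality of the two types gives

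$$
\overline\chi_j>\underline\chi_{k'}\quad\text{and}\quad\overline\chi_{k'}>\underline\chi_j .
$$

So $I_{k'}$ meets $I_j$. By (C.5), whether $k'<j$ or $k'=j$,

$$
I_{k'}\subseteq[\,u^\top c_j-u^\top r_j,\ u^\top c_j+u^\top r_j\,].
$$

A patient $i\in B_k$ whose index lies above this interval has $\chi_i\ge\overline\chi_{k'}=\overline\chi_k$, and so belongs to the highest class of $B_k$. For every $l\in B_k$, either $v_l\le v_i$ or $\chi_l=\chi_i$. In both cases $a_{il}\ge-2\eta$. Likewise, a patient below the interval has $a_{il}\le2\eta$ for every $l\in B_k$. This is (C.3), so $h_k$ is correct.

At most $N_0^2$ indices are the first occurrence of their type. The incorrect fraction of the list is thus at most $N_0^2/(M-1)\le\nu$, and Claim 3 applies. $\square$

## Appendix D. From strata to a linear score

For each observed time $t$, start with all patients. Apply Claim 8 repeatedly, removing the stratum found each time, until fewer than $\alpha n$ patients at risk remain. Let $\mathcal P_t$ consist of the pairs $(i,j)\in G^+\times G'^+$ with $x_i\ne x_j$, over all ordered pairs of strata with $Z(G,G')\ge\gamma$.

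Call $(i,j)$ *clear at $t$* if both patients are at risk, $\beta^{*\top}x_i>\beta^{*\top}x_j$, and $\rho_t(F_i,F_j)\ge\varepsilon_0$.

**Claim 9.** *At most $2\alpha n^2$ pairs in $\mathcal P_t$ have $\beta^{*\top}x_i\le\beta^{*\top}x_j$. At most $4\alpha n^2$ clear pairs are missing from $\mathcal P_t$.*

*Proof.* For each stratum, $\sum_{i,j\in G}\rho_{ij}\le m^2\sqrt{\sigma_0}=m^2\mu\vartheta$. There is therefore a representative $o\in G^+$ with $\sum_{i\in G}\rho_{io}\le m\vartheta$. Call $i\in G^+$ *typical* if $\rho_{io}<\gamma/8$. At most $8m\vartheta/\gamma\le\alpha|G^+|$ members of $G^+$ are atypical, and hence at most $\alpha n$ over all strata.

Let $G,G'$ have representatives $o,o'$. Claim 1 and (B.2) give

$$
\Big|Z(G,G')-\frac1{m^2}\sum_{i\in G,\,j\in G'}\psi_{c_{ij}}(F_o,F_{o'})\Big|\le4\vartheta+\eta\le\gamma/2. \tag{D.1}
$$

If $Z(G,G')\ge\gamma$, then $F_o\ge F_{o'}$ and $\rho_t(F_o,F_{o'})\ge\gamma/4$. For typical $i\in G^+$ and $j\in G'^+$, it follows that $F_i(s)>F_j(s)$ for some $s$. Thus $\beta^{*\top}x_i>\beta^{*\top}x_j$, which proves the first statement.

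Conversely, suppose that typical patients $i\in G^+$ and $j\in G'^+$ form a clear pair. Then $F_o\ge F_{o'}$ and $\rho_t(F_o,F_{o'})\ge\varepsilon_0/2$. Every term of the sum in (D.1) is nonnegative. At least $\mu^2m^2$ terms have $c_{ij}=t$, and each of these is at least $\varepsilon_0^2/4$. Hence $Z(G,G')\ge2\gamma-\gamma/2$, and $(i,j)\in\mathcal P_t$. At most $2\alpha n$ patients at risk are atypical or uncovered, which proves the second statement. $\square$

**Proof of Theorem 1.** Apply Claim 3 to the following routine. If some $\mathcal P_t$ has at least $2\alpha n^2/\nu$ pairs with $w^\top(x_i-x_j)\le0$, return those differences. Otherwise stop. Claim 9 verifies the hypotheses. Let $\hat w$ be the stopping point.

For every observed $t$, the number of clear pairs with $\hat w^\top x_i\le\hat w^\top x_j$ is at most $4\alpha n^2+2\alpha n^2/\nu\le3\alpha n^2/\nu$. The same bound holds for every $t$, since a pair clear at $t$ is clear at the first observed time not below $t$.

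We now pass to the population. Choose a curve $F^{(k)}$ from each nonempty $\varepsilon_0$-class. For $k>l$, let $t_{kl}$ be the first time at which $F^{(k)}-F^{(l)}\ge3\varepsilon_0$, if there is one. A first time exists by right continuity. There are at most $N_1^2$ such times, and they are not random.

The sets $\{w^\top(x_1-x_2)\le0\}$ have VC dimension at most $p$. The uniform deviation of the corresponding U-statistics is $O(\sqrt{\{p+\log(1/\zeta)\}/n})$ with probability $1-\zeta$ (Clémençon et al., 2008). This remains true after intersection with a fixed event. For polynomially large $n$, with total probability at least $1-\varepsilon$, we therefore have

$$
P\big\{(1,2)\text{ is clear at }t_{kl},\ \hat w^\top X_1\le\hat w^\top X_2\big\}\le8\alpha/\nu\quad\text{for all }k,l, \tag{D.2}
$$

where the probability is over two new patients.

Condition on their covariates and censoring times. Suppose that $\beta^{*\top}X_1>\beta^{*\top}X_2$ and $\rho_{C_1\wedge C_2}(F_1,F_2)>7\varepsilon_0$. Choose $s\le C_1\wedge C_2$ with $F_1(s)-F_2(s)>7\varepsilon_0$, and let $k,l$ be the two classes. Then $t=t_{kl}$ exists and $t\le s$. Moreover, $F_1(t)-F_2(t)\ge\varepsilon_0$, and

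$$
F_2(t-)\le F_1(t-)\le F_2(t-)+5\varepsilon_0\le F_2(s)+5\varepsilon_0<1-2\varepsilon_0 .
$$

The pair is thus clear at $t_{kl}$ with conditional probability at least $\varepsilon_0^2$. By (D.2), such pairs with $\hat w^\top X_1\le\hat w^\top X_2$ have probability at most $8\alpha N_1^2/(\nu\varepsilon_0^2)=\varepsilon_0$. Finally, (A.1) gives

$$
\tau(\beta^*)-\tau(\hat w)\le8(7\varepsilon_0+\varepsilon_0)=\varepsilon .
$$

The algorithm runs at most $n^2+1$ ellipsoid searches, each in polynomial time. $\square$

**Proof of Corollary 1.** Set aside $K=\lceil32/\varepsilon^2\rceil$ event times. These points and the open gaps they leave form at most $2K+1$ ordered cells. Replace each remaining time by the number of its cell. Condition 1 is preserved, and Condition 3 holds with $L=2K+1$.

A comparison changes only if both times fall in the same open gap. By exchangeability, the probability of this event has expectation at most $2/(K+2)$. By Markov's inequality it is at most $\varepsilon/8$, except with probability $\varepsilon/2$. In that case every $\tau(f)$ changes by at most $\varepsilon/8$. Apply Theorem 1 with $\varepsilon/2$. $\square$

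## Appendix E. Proof of Theorem 2

We hide a small group of low-risk patients. Other patients are censored either just before or exactly at their possible event time, and a statistical query cannot tell which. The orthogonality argument is the usual one for such bounds (Szörényi, 2009).

**Construction.** Put $k=4r$ and $B=100q^3$. Choose a prime $\ell$ with $(p-1)/(2k)<\ell\le(p-1)/k$, so that $\ell\ge k$. Consider the graphs, over $k$ fixed points of $\mathbb F_\ell$, of polynomials of degree less than $r$. They give $\ell^r\ge32q^3$ subsets $S$ of $\{1,\dots,p-1\}$. Each has size $k$, and any two share fewer than $r$ elements.

For such an $S$, a pattern $\zeta\in\{\pm1\}^k$ indexed by the elements of $S$, and $\xi\in\{\pm1\}^{p-1}$, define

$$
f_{S,\zeta}(\xi)=\frac1{2^k-b}\sum_{U\subseteq S,\ |U|\ge r}\ \prod_{i\in U}\xi_i\zeta_i,\qquad b=\sum_{j<r}\binom kj\le2^ke^{-k/8}\le\frac{2^k}3 .
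$$

This function equals one when $\xi_S=\zeta$. Otherwise the sum over all $U\subseteq S$ vanishes, so $|f_{S,\zeta}|\le b/(2^k-b)\le1/2$. Functions with different $S$ are orthogonal under the uniform law.

Draw $\xi$ uniformly, and independently draw $j$ uniformly from $\{1,\dots,B\}$. Set $X=(2k)^j(\xi,1)$, and choose $\beta^*$ so that

$$
\beta^{*\top}X=(2k)^j\big(\#\{i\in S:\xi_i\ne\zeta_i\}-\tfrac12\big).
$$

The index is negative exactly when $\xi_S=\zeta$. We call these patients *protected*. For the other patients, different values of $j$ give disjoint, increasing ranges of the index.

Choose disjoint blocks $H_1,\dots,H_B$ of $B$ consecutive integers greater than one, with larger $j$ placed earlier. Let $K$ exceed all of them, and fix $t_j\in H_j$. Put $e=(1-f_{S,\zeta}(\xi))/3$. Given $X$, generate $T$ and $C$ independently as follows.

- A protected patient has $T=K$. The censoring time is $t_j$ with probability $5/6$ and $K$ with probability $1/6$.
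- Any other patient has $T=t_j$ or $T=K$, with equal probability. The censoring time is $t_j-1$, $t_j$ or $K$, with probabilities $1-2e$, $2e-1/3$ and $1/3$. These are nonnegative because $1/6\le e\le1/2$.

Conditions 1 and 2 hold. There are $B+1$ curves, any two at distance $1/2$, so Condition 3 holds with $L=B/4=25q^3$. For every patient, an event is observed at $t_j$ with probability $e$ and at $K$ with probability $1/6$. Otherwise the patient is censored at $t_j-1$ or $t_j$.

**The queries are uninformative.** Choose $S,\zeta,t_1,\dots,t_B$ independently and uniformly. Let $P_0$ have the same law of $X$. Under $P_0$, a patient has an early event, is censored, or has an event at $K$ with probabilities $1/3$, $1/2$ and $1/6$. In the first two cases, $Y$ is uniform on $H_j$.

Fix a query $\varphi$. We compare its true expectation with $E_0\varphi$ in three steps.

1. Given $S$ and $\zeta$, the true expectation is an average of $B$ independent functions of the $t_j$, each in $[-1,1]$. By Hoeffding's inequality it is within $1/(3q)$ of its mean, except with probability $2e^{-B/(18q^2)}\le2e^{-5q}$.
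2. In this mean, replacing each censoring time $t_j-1$ by $t_j$ changes the value by at most $2/B\le1/(3q)$.
3. The result differs from $E_0\varphi$ by $\tfrac13E[f_{S,\zeta}(\xi)\bar\varphi(\xi)]$, where $|\bar\varphi|\le2$ and $\bar\varphi$ depends only on $\varphi$. By Bessel's inequality, for each $\zeta$ this difference exceeds $1/(3q)$ in absolute value for at most $4q^2$ sets $S$.

Fix the algorithm's random seed and answer every query by $E_0\varphi$. The queries and the output $f$ then do not depend on the hidden parameters. All answers are valid except with probability at most $q(4q^2/\ell^r+2e^{-5q})\le1/4$.

**The output is suboptimal.** Fix $S$ and define

$$
u_\zeta=P\{f(X_1)\le f(X_2)\mid\xi_{1,S}\ne\zeta,\ \xi_{2,S}=\zeta\}.
$$

For two distinct patterns, the two corresponding comparison probabilities sum to at least one. Hence the average of $u_\zeta$ over any $h$ patterns is at least $(h-1)/\{2(2^k-1)\}$. It follows that $u_\zeta<1/16$ for at most $1+2^k/8\le2^k/4$ patterns.

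Suppose that patient 1 is unprotected and patient 2 is protected. Given their covariates, with probability at least $\tfrac13\cdot\tfrac16$, patient 1 is not censored before their own time $t_j$ and patient 2 has $C_2=K$. The conditional mean of $z_{12}$ is then $1/2$. Counting both orders of the pair,

$$
\tau(\beta^*)-\tau(f)\ge\tfrac1{18}\,2^{-k}(1-2^{-k})\,u_\zeta .
$$

This exceeds $16^{-r}/300$ when $u_\zeta\ge1/16$. So, with probability at least $3/4-1/4$, the answers are valid and the output has the stated loss. Averaging over the seed, some fixed choice of the hidden parameters has the same property. $\square$

## References

Bylander, T. (1994). Learning linear threshold functions in the presence of classification noise. *COLT*.

Chen, M., Wang, K. and Wang, J. (2026). Value-monotonicity matters: a concordance loss for deep survival prediction. arXiv:2607.16802.

Chen, S., Koehler, F., Moitra, A. and Yau, M. (2020). Classification under misspecification: halfspaces, generalized linear models, and connections to evolvability. arXiv:2006.04787.

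Clémençon, S., Lugosi, G. and Vayatis, N. (2008). Ranking and empirical minimization of U-statistics. *Annals of Statistics* **36**, 844–874.

Cohen, E. (1997). Learning noisy perceptrons by a perceptron in polynomial time. *FOCS*.

Cox, D. R. (1972). Regression models and life-tables. *Journal of the Royal Statistical Society B* **34**, 187–220.

Diakonikolas, I., Gouleakis, T. and Tzamos, C. (2019). Distribution-independent PAC learning of halfspaces with Massart noise. *NeurIPS*.

Diakonikolas, I., Kane, D. M. and Tzamos, C. (2021). Forster decomposition and learning halfspaces with noise. arXiv:2107.05582.

Forster, J. (2002). A linear lower bound on the unbounded error probabilistic communication complexity. *Journal of Computer and System Sciences* **65**, 612–625.

Grötschel, M., Lovász, L. and Schrijver, A. (1988). *Geometric Algorithms and Combinatorial Optimization*. Springer.

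Han, A. K. (1987). Non-parametric analysis of a generalized regression model. *Journal of Econometrics* **35**, 303–316.

Harrell, F. E., Califf, R. M., Pryor, D. B., Lee, K. L. and Rosati, R. A. (1982). Evaluating the yield of medical tests. *JAMA* **247**, 2543–2546.

Kakade, S., Kalai, A. T., Kanade, V. and Shamir, O. (2011). Efficient learning of generalized linear and single index models with isotonic regression. *NeurIPS*.

Kalai, A. T. (2004). Learning monotonic linear functions. *COLT*.

Kalai, A. T. and Sastry, R. (2009). The Isotron algorithm: high-dimensional isotonic regression. *COLT*.

Kearns, M. (1998). Efficient noise-tolerant learning from statistical queries. *Journal of the ACM* **45**, 983–1006.

Khan, S. and Tamer, E. (2007). Partial rank estimation of duration models with general forms of censoring. *Journal of Econometrics* **136**, 251–280.

Long, P. M. and Servedio, R. A. (2010). Random classification noise defeats all convex potential boosters. *Machine Learning* **78**, 287–304.

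Raykar, V. C., Steck, H., Krishnapuram, B., Dehing-Oberije, C. and Lambin, P. (2008). On ranking in survival analysis: bounds on the concordance index. *NeurIPS*.

Sherman, R. P. (1993). The limiting distribution of the maximum rank correlation estimator. *Econometrica* **61**, 123–137.

Shin, Y. and Todorov, Z. (2021). Exact computation of maximum rank correlation estimator. *Econometrics Journal* **24**, 589–607.

Song, X., Ma, S., Huang, J. and Zhou, X.-H. (2007). A semiparametric approach for the nonparametric transformation survival model with multiple covariates. *Biostatistics* **8**, 197–211.

Szörényi, B. (2009). Characterizing statistical query learning: simplified notions and proofs. *ALT*.

Tarkhan, A. and Simon, N. (2020). BigSurvSGD: big survival data analysis via stochastic gradient descent. arXiv:2003.00116.

Wang, P., Zarifis, N., Diakonikolas, I. and Diakonikolas, J. (2025). Robustly learning monotone single-index models. arXiv:2508.04670.

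Zeng, L., Tang, W., Ren, Z. and Ding, Y. (2024). Mini-batch estimation for deep Cox models: statistical foundations and practical guidance. arXiv:2408.02839.
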